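# A rate-independent threshold for global stability of mass-action steady states, and a Levenberg–Marquardt method that finds them

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies steady states of mass-action networks driven out of equilibrium. For every weakly reversible network, we prove that there is a number $\varepsilon_*>0$, depending only on the network, with the following property. If the rate constants lie within a factor $e^{\varepsilon_*}$ of complex-balanced ones, then each positive compatibility class contains a single steady state, which is linearly stable and attracts every trajectory in that class. The same threshold serves for all reaction speeds and all conserved totals. In a reversible network, oscillation and multistability therefore require a minimal thermodynamic force that no tuning of the kinetics can remove. The proof rests on a global input-to-state estimate for time-dependent rates, whose gain is linear in logarithmic variables and depends only on the network. For reversible networks below the threshold, we also give an inexact Levenberg–Marquardt method that converges to the steady state from every positive starting point. The threshold comes from a compactness argument and is not explicit.

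**Keywords:** Nonlinear system of equations, biochemical reaction network, global attractor, input-to-state stability, polyhedral Lyapunov function, inexact Levenberg–Marquardt method.

**Mathematics Subject Classification:** 34D23, 37N25, 65H10, 92C42.

## 1 Introduction

We consider the steady-state system of a network with $m$ species and $n$ reversible reactions,

$$
F(x):=\begin{bmatrix}\overline N\,v(x)\\ L(e^{x}-c_0)\end{bmatrix}=0,\qquad v_j(x):=\kappa_j^+e^{P_j^Tx}-\kappa_j^-e^{Q_j^Tx}. \tag{1.1}
$$

Here $x=\ln c$ is the vector of log-concentrations, $P,Q\in\mathbb Z_+^{m\times n}$ are the forward and reverse stoichiometric matrices, and $N:=Q-P$. The rows of $\overline N$ are a maximal independent set of rows of $N$, and the rows of $L$ form a basis of its left null space. The zeros of $F$ correspond to the positive steady states of $\dot c=Nv$ with the same conserved totals as $c_0>0$.

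System (1.1) motivates the inexact Levenberg–Marquardt (LM) methods of Symoens, Rahimi and Ahookhosh [1] and their predecessors [2, 3]. Their global theory guarantees stationarity of $\frac12\|F\|_2^2$, which need not mean that a zero has been found. Moreover, a zero need not describe the long-term behavior of the network, since a driven network can oscillate or have several stable states. We give a condition on the driving force alone that removes both difficulties.

### 1.1 Motivating question: how close to equilibrium is close enough?

The thermodynamic force of (1.1) is

$$
\mathcal A:=\min_{z\in\mathbb R^m}\big\|\ln(\kappa^+/\kappa^-)-N^Tz\big\|_\infty=\max\big\{h^T\ln(\kappa^+/\kappa^-):Nh=0,\ \|h\|_1\le1\big\}, \tag{1.2}
$$

where the equality is linear programming duality. It is the largest free energy dissipated per reaction event around a cycle, in thermal units. It vanishes exactly under detailed balance, and it does not change when an enzyme speeds up both directions of a reaction. A classical principle says that instabilities appear only at a finite distance from equilibrium [4]. We ask whether this distance stays bounded away from zero when the speeds and concentrations range over arbitrarily many orders of magnitude, and whether it also protects against large-amplitude dynamics.

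Horn and Jackson [5] proved local stability for complex-balanced systems, which include the detailed-balanced ones. Global stability became known as the global attractor conjecture; see [6, 7] for the approach through invariant regions. In 2026, the preprints [8, 9] established persistence and permanence for weakly reversible systems with fixed rates, and global convergence is treated in [10, 11]. The attracting set in [9] depends on the rates and on the compatibility class.

Away from complex balance, steady states still exist [12], and their concentrations obey thermodynamic bounds [13]. Chaves [14] obtained semiglobal input-to-state estimates for a class of deficiency-zero networks. The result closest to ours is due to Yu [15]: a robustly permanent complex-balanced system remains globally stable under sufficiently small perturbations of its rates. There, the admissible perturbation depends on the system being perturbed. To our knowledge, no threshold for global stability that is uniform in the rates and the class was known for general networks.

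### 1.2 Contributions

The paper has three main results.

**(i) Uniform input-to-state stability.** For each weakly reversible network there is a constant $K$ such that every positive solution with time-dependent rates $\kappa(t)$, with $\ln\kappa$ bounded and measurable, satisfies
$$
\limsup_{t\to\infty}\|\ln c(t)-\ln c^*\|_\infty\le K\limsup_{t\to\infty}\|\ln\kappa(t)-\ln\kappa^*\|_\infty .
$$
Here $\kappa^*$ is any complex-balanced rate vector and $c^*$ is its steady state in the class of $c(0)$ (Theorem 4.2). No smallness is assumed.

**(ii) A uniform threshold for global stability.** If the rates are constant and $\|\ln\kappa-\ln\kappa^*\|_\infty\le\varepsilon_*$, each positive class has a globally attracting, linearly stable steady state (Theorem 4.3). The number $\varepsilon_*$ depends only on the network. For (1.1), it suffices that $\mathcal A\le\varepsilon_*$ (Corollary 4.4).

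**(iii) Global convergence of an LM method to a zero.** If $\mathcal A\le\varepsilon_*$, a weighted inexact LM method converges to the zero of $F$ from every $c_0>0$ (Theorem 5.2). The method does not need to know $K$ or $\varepsilon_*$.

Convex polyhedral barriers whose normals imitate the logarithm go back to [6, 7]. We regard Lemma 3.4 as a variant of the construction behind [8, 9], and we claim no novelty for it or for persistence. The new elements are the uniformity over all centers and scales (Theorem 3.6), the resulting linear gain, and the recentering argument that turns this gain into convergence. The proofs do not depend on [8–11].

### 1.3 Organization

Section 2 fixes notation. Section 3 constructs the Lyapunov functions, and Section 4 applies them to the dynamics. Section 5 presents the LM method, and Section 6 concludes.

## 2 Preliminaries

From now on $\|\cdot\|$ is the maximum norm. Logarithms and exponentials of vectors are taken componentwise, and $c^y:=\prod_ic_i^{y_i}$.

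**Definition 2.1.** A *reaction network* is a finite directed graph with at least one edge, whose vertices, called *complexes*, are vectors in $\mathbb Z_+^m$. An edge $e$ leads from $y_e$ to $y_e'\ne y_e$, and parallel edges are allowed. The connected components are the *linkage classes*. The network is *weakly reversible* if every edge lies on a directed cycle. Its mass-action system with rates $\kappa_e>0$ is

$$
\dot c=\sum_e\kappa_e\,c^{y_e}(y_e'-y_e). \tag{2.1}
$$

We fix a weakly reversible network throughout. Let $\mathcal D$ be the set of differences of two distinct complexes in the same linkage class. This finite set satisfies $\mathcal D=-\mathcal D$ and spans $S:=\operatorname{span}\{y_e'-y_e\}$. Let $s\ge1$ be the largest $\ell_1$-norm of a complex, so that $\|z\|_1\le2s$ for $z\in\mathcal D$. A *class* is a set $\mathcal P=(c_0+S)\cap\mathbb R^m_{++}$ with $c_0>0$. It may be unbounded.

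A *circulation* is a vector of positive edge weights $w$ whose inflow equals its outflow at every complex. In particular, $\sum_ew_e(y_e'-y_e)=0$. The rate vector $\kappa^*$ is *complex balanced at* $c^*>0$ if $w_e=\kappa^*_e(c^*)^{y_e}$ is a circulation.

**Fact 2.2** ([5]). *If $\kappa^*$ is complex balanced at $c^*$, then it is complex balanced exactly at the points $c>0$ with $\ln c-\ln c^*\in S^\perp$. Each class contains exactly one of these points.*

**Remark 2.3.**

**(a)** Every weakly reversible network has a circulation $w$, and $\kappa^*=w$ is complex balanced at $(1,\dots,1)$.

**(b)** In (1.1), reaction $j$ gives two edges $P_j\rightleftarrows Q_j$, and $\pm N_j\in\mathcal D$. Let $z$ attain the minimum in (1.2). Replacing $\kappa_j^+$ by $\kappa_j^-e^{N_j^Tz}$ gives a vector $\kappa^*$ that is detailed balanced, hence complex balanced, at $e^z$. It satisfies $\|\ln\kappa-\ln\kappa^*\|=\mathcal A$.

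The following standard sign argument bounds logarithmic distances within a class.

**Lemma 2.4.** *There is $\chi\ge1$, depending only on $\mathcal D$, such that any two points $c,\hat c$ of one class satisfy*
$$\|u\|\le\chi\max_{z\in\mathcal D}z^Tu,\qquad u:=\ln c-\ln\hat c .$$

*Proof.* For each of the finitely many sign patterns of vectors in $S$, fix $h\in S$ with that pattern whose nonzero entries have modulus at least $1$. Write $h=\sum_{z\in\mathcal D}\lambda_zz$. The vector $u$ has the sign pattern of $c-\hat c\in S$. For the corresponding $h$, we get $\|u\|\le h^Tu\le(\sum_z|\lambda_z|)\max_zz^Tu$. ∎

## 3 Polyhedral Lyapunov functions at all scales

The gradient of the free energy centered at $\hat c$ is $u=\ln c-\ln\hat c$. A driving force can push the system uphill along a direction $z\in\mathcal D$ when $z^Tu$ is small. We therefore seek a convex function whose gradient is close to a multiple of $u$, but is exactly orthogonal to every such direction. The difficulty is to make the meaning of "small" independent of $\hat c$.

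**Definition 3.1.** Let $B\subset\mathbb R^m$ be a compact box and let $\phi:B\to\mathbb R^m$.

- A *gauge* is an arbitrary function $E:\mathbb R^m\to(0,\infty)$.
- An *envelope* is a finite set $G\subset\mathbb R^m$ of *slopes*, together with *intercepts* $b_g\in\mathbb R$. The *score* of $g$ at $p\in B$ is $g^T\phi(p)+b_g$.
- The envelope is *$E$-fine with margin $\sigma\ge0$* if, for every $p\in B$, each slope whose score is within $\sigma$ of the maximum satisfies $\|g-p\|<E(g)$. When $\sigma=0$ we say *$E$-fine*.
- A sequence $\{\phi^\nu\}$ is *resolvable* if, for every gauge $E$, one finite set $G$ carries an $E$-fine envelope for $\phi^\nu$ for all large $\nu$. The intercepts may depend on $\nu$. The sequence is *stably resolvable* if this holds with a margin $\sigma>0$ that may depend on $E$ but not on $\nu$.

Resolvability is preserved when $\phi^\nu$ is multiplied by a positive number or translated by a vector, both depending on $\nu$, because the intercepts can absorb these changes.

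The first lemma combines two groups of coordinates of very different sizes.

**Lemma 3.2.** *Let $\{\phi_1^\nu\}$ be stably resolvable on $B_1$. Let $\{\phi_2^\nu\}$ be resolvable on $B_2$ and converge uniformly to $0$. Then $(p,p')\mapsto(\phi_1^\nu(p),\phi_2^\nu(p'))$ is resolvable on $B_1\times B_2$.*

*Proof.* Fix a gauge $E$. For each vector $t$ of the first block, choose slopes $G_t$ that carry $E(t,\cdot)$-fine envelopes for $\phi_2^\nu$. Put $\rho_\nu:=\max_{g\in G_t}\sup_{B_2}|g^T\phi_2^\nu|$, which tends to $0$. Shift the intercepts so that the largest is $0$, and raise those below $-2\rho_\nu-1/\nu$ to that value. The slopes affected are never maximizers, before or after this change. Hence we may assume that all scores in $G_t$ tend uniformly to $0$.

Define the gauge $E_1(t):=\min_{g\in G_t}E(t,g)$. Let $G_1$ carry $E_1$-fine envelopes for $\phi_1^\nu$ with margin $\sigma>0$. Take the slopes $(t,g)$ with $t\in G_1$ and $g\in G_t$, and add their intercepts. Since $G_1$ is finite, for large $\nu$ all second-block scores have modulus less than $\sigma/2$.

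If $(t,g)$ is a maximizer at $(p,p')$, then $t$ is within $\sigma$ of the maximum in $G_1$. Thus $\|t-p\|<E_1(t)\le E(t,g)$. Also $g$ is a maximizer in $G_t$, so $\|g-p'\|<E(t,g)$. ∎

The next lemma treats coordinates of comparable size. Its envelope is a Bregman version of the power diagram of a covering by balls [16].

**Lemma 3.3.** *Let $\phi^\nu$ converge uniformly on $B=[-1,1]^m$ to $\phi(p)=(\phi_1(p_1),\dots,\phi_m(p_m))$, where each $\phi_i$ is continuous and strictly increasing. Then $\{\phi^\nu\}$ is stably resolvable.*

*Proof.* Put $\Phi(p):=\sum_i\int_0^{p_i}\phi_i$ and $D(g,p):=\Phi(g)-\Phi(p)-(g-p)^T\phi(p)$. The function $D$ is continuous and nonnegative, and it vanishes only when $g=p$. For each $g\in B$, compactness gives $\rho(g)>0$ such that $D(g,p)\le2\rho(g)$ implies $\|g-p\|<E(g)$.

Finitely many of the relatively open sets $\{p:D(g,p)<\rho(g)\}$ cover $B$. Let $G$ consist of their centers, and put $b_g:=2\rho(g)-\Phi(g)$ and $\rho_0:=\min_G\rho$. Up to a term independent of $g$, the score for $\phi$ is $2\rho(g)-D(g,p)$. The maximum of this expression over $G$ exceeds $\rho_0$.

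For large $\nu$, the scores for $\phi^\nu$ and $\phi$ differ by less than $\rho_0/4$. A slope within $\rho_0/2$ of the maximum for $\phi^\nu$ then has $2\rho(g)-D(g,p)>0$, and so $\|g-p\|<E(g)$. ∎

On a long logarithmic range, the relative sizes of the coordinates change from point to point. For this case we use Cousin's lemma [17]: for every positive function $\delta$ on $[\alpha,\beta]$, there are points $\alpha=\zeta_0<\dots<\zeta_R=\beta$ and tags $t_j\in[\zeta_{j-1},\zeta_j]$ with

$$
[\zeta_{j-1},\zeta_j]\subset\big(t_j-\delta(t_j),\,t_j+\delta(t_j)\big). \tag{3.1}
$$

By merging adjacent intervals with equal tags, we may assume $t_1<\dots<t_R$.

**Lemma 3.4.** *Let $\phi_i^\nu(q)=\exp(M_\nu(q_i+\theta_i^\nu))$, where $M_\nu\to\infty$ and $\theta_i^\nu\to0$. Let $0<\alpha<\beta$ and let $E$ be a gauge. Then there are a finite set $G\subset(-\infty,\beta]^m$ and a number $\beta'<\beta$ such that, for all large $\nu$, the set $G$ carries an envelope that is $E$-fine with margin $1$ on $[\alpha,\beta]^m$ and has $|b_g^\nu|\le e^{M_\nu\beta'}$.*

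*Proof.* Write $\langle a\rangle:=e^{M_\nu a}$, so that $\langle a\rangle=o(\langle a'\rangle)$ whenever $a<a'$. All estimates below hold for large $\nu$, uniformly in $q\in[\alpha,\beta]^m$. Call a slope *competitive* if its score is within $1$ of the maximum. Put
$$\Sigma(q):=\sum_i\phi_i^\nu(q),\qquad\text{so that}\qquad\Sigma(q)=\langle\max_iq_i+o(1)\rangle .$$
We use induction on $m$. For $m=0$, take the empty vector as the only slope, with intercept $0$.

*Step 1: an envelope for points whose largest coordinate is near $t$.* Fix $t\in[\alpha,\beta]$. We construct numbers

$$
\alpha/2=l_m<h_m<r_m<l_{m-1}<\dots<l_1<h_1<r_1<l_0<t
$$

and families of slopes, for $k=m,m-1,\dots,1$ in turn. Given $l_k$, choose $r_k\in(l_k,t)$. For each index set $I$ with $|I|=k$, let $J$ be its complement. Apply the induction hypothesis on $[\alpha/2,r_k]^J$ to the gauge $g_J\mapsto E(t\mathbf 1_I,g_J)$. This gives slopes $g_J\le r_k$, intercepts $b^\nu_{g_J}$, and an exponent below $r_k$. Choose $h_k\in(l_k,r_k)$ larger than all these exponents.

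We say that $g=(t\mathbf 1_I,g_J)$ has *type* $I$, and we give it the intercept $b^\nu_{g_J}+\langle h_k\rangle$. Finally, choose $l_{k-1}\in(r_k,t)$ so that

$$
t-l_{k-1}<E(g)\quad\text{for every slope $g$ whose type has size }k. \tag{3.2}
$$

Let $G_t$ consist of the slopes of all types, and put $\delta(t):=t-l_0$.

Subtracting $t\Sigma(q)$ from the score of a slope of type $I$, with $|I|=k$, leaves the *reduced score*

$$
\langle h_k\rangle+b^\nu_{g_J}-\sum_{i\in J}(t-g_i)\phi_i^\nu(q).
$$

Here $b^\nu_{g_J}=o(\langle h_k\rangle)$, and the finitely many numbers $t-g_i$ are positive. Hence:

1. the reduced score is at most $2\langle h_k\rangle$;
2. it is at least $\frac12\langle h_k\rangle$ if $q_i\le l_k$ for all $i\in J$;
3. it is negative if $q_i\ge r_k$ for some $i\in J$.

Property 2 always applies when $J$ is empty. Therefore

$$
\text{the largest reduced score in $G_t$ lies in }\big[\,2,\ 2\langle h_1\rangle\,\big],\qquad h_1<t-\delta(t). \tag{3.3}
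$$

We claim that if $|\max_iq_i-t|<\delta(t)$, then every slope $g$ competitive in $G_t$ satisfies $\|g-q\|<E(g)$. Let $g$ have type $I$ with $|I|=k$. By (3.3) and Property 3, $q_i<r_k$ for all $i\in J$. The part $g_J$ is competitive in its own envelope, so the induction hypothesis gives $|g_i-q_i|<E(g)$ for $i\in J$.

Next we show that $q_i>l_{k-1}$ for $i\in I$. If $k=1$, this holds because $\max_iq_i>l_0>r_1$, so the maximum is attained in $I$. Suppose that $k\ge2$ and $q_i\le l_{k-1}$ for some $i\in I$. Property 2 then applies to the type $I\setminus\{i\}$ and gives a reduced score of at least $\frac12\langle h_{k-1}\rangle>2\langle h_k\rangle+1$. This contradicts the competitiveness of $g$.

Thus $l_{k-1}<q_i<t+\delta(t)$ for $i\in I$. Since $\delta(t)\le t-l_{k-1}$, inequality (3.2) proves the claim.

*Step 2: joining the levels.* Choose a partition (3.1) for the function $\delta$ of Step 1. Put
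$$\Gamma_1:=0,\qquad\Gamma_{j+1}:=\Gamma_j+(t_{j+1}-t_j)\langle\zeta_j\rangle .$$
Let $G$ be the union of the sets $G_{t_j}$, with the intercepts of $G_{t_j}$ lowered by $\Gamma_j$. These sets are disjoint, since every slope in $G_t$ has largest coordinate $t$. The score of a slope in $G_{t_j}$ is now its reduced score plus $\lambda_j:=t_j\Sigma(q)-\Gamma_j$, and

$$
\lambda_{j+1}-\lambda_j=(t_{j+1}-t_j)\big(\Sigma(q)-\langle\zeta_j\rangle\big).
$$

By (3.1) and (3.3), the best score in $G_{t_j}$ is at least $\lambda_j$ and at most $\lambda_j+o(\langle\zeta_{j-1}\rangle)$. Suppose that a slope in $G_{t_j}$ is competitive in $G$.

- If $\max_iq_i\ge t_j+\delta(t_j)$, then $j<R$ and $\lambda_{j+1}-\lambda_j\ge\langle\zeta_j\rangle$.
- If $\max_iq_i\le t_j-\delta(t_j)$, then $j>1$ and $\lambda_{j-1}-\lambda_j\ge\frac12(t_j-t_{j-1})\langle\zeta_{j-1}\rangle$.

Either case contradicts competitiveness. Hence $|\max_iq_i-t_j|<\delta(t_j)$, and the claim of Step 1 applies. Finally, all intercepts are $O(\langle\zeta_{R-1}\rangle)$, so any $\beta'\in(\zeta_{R-1},\beta)$ works. ∎

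Together, the three lemmas cover every way in which the center and the scale can degenerate.

**Proposition 3.5.** *For arbitrary $c^\nu\in\mathbb R^m_{++}$ and $M_\nu>0$, the sequence $\phi_i^\nu(p)=c_i^\nu e^{M_\nu p_i}$ on $[-1,1]^m$ has a resolvable subsequence.*

*Proof.* We use induction on $m$ and normalize $\max_ic_i^\nu=1$. After passing to a subsequence, one of two cases occurs.

*Case (i): $M_\nu\to M<\infty$ and $c_i^\nu\to c_i\ge0$.* Replace $\phi_i^\nu$ by $c_i^\nu(e^{M_\nu p_i}-1)/M_\nu$. The coordinates with $c_i>0$ form a nonempty block, which is stably resolvable by Lemma 3.3. The other coordinates tend uniformly to $0$.

*Case (ii): $M_\nu\to\infty$ and $M_\nu^{-1}\ln c_i^\nu\to\theta_i\in[-\infty,0]$.* The coordinates with finite $\theta_i$ form a nonempty block. Choose a number $\Theta$ with $\Theta+\theta_i>1$ on this block, and multiply $\phi^\nu$ by $e^{M_\nu\Theta}$. In the variables $q_i=p_i+\theta_i+\Theta$, Lemma 3.4 applies to this block on a cube containing the range of $q$. Translating the slopes back changes all scores by the same amount, so the block is stably resolvable. The other coordinates tend uniformly to $0$.

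In both cases, the other coordinates, if there are any, are resolvable along a further subsequence by induction. Lemma 3.2 completes the proof. ∎

We now obtain the main result of this section. A slope is *active* at $c$ if it attains the maximum defining $V(c)$.

**Theorem 3.6 (Uniform Lyapunov functions).** *There is $\eta\in(0,1]$, depending only on the network, with the following property. Let $\mathcal P$ be a class, $\hat c\in\mathcal P$ and $M>0$, and write $u=\ln c-\ln\hat c$. Then there is a function $V(c)=\max_{g\in G}(g^Tc+b_g)$, with $G$ finite, such that:*

*(a) If $\|u\|\le M$ and $g$ is active at $c$, then $\|g\|\le2$, and for every $z\in\mathcal D$,*
$$z^Tg>0\quad\Longrightarrow\quad z^Tg\ge\eta\ \text{ and }\ z^Tu\ge\eta M .$$

*(b) We have $V\ge V(\hat c)$ on $\mathcal P$. The set $\Pi:=\{c\in\mathcal P:\|u\|\le M,\ V(c)\le V(\hat c)\}$ is compact and convex, and*
$$\{c\in\mathcal P:\|u\|<\eta M/(2s)\}\subseteq\Pi\subseteq\{c\in\mathcal P:\|u\|\le M/2\}.$$

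*(c) If $c\in\mathcal P\setminus\Pi$ and $\|u\|\le M$, then no slope active at $c$ lies in $S^\perp$.*

*Proof.* Use the gauge

$$
E(g):=\frac1{4s}\min\Big(\{1/\chi\}\cup\{z^Tg:z\in\mathcal D,\ z^Tg>0\}\Big).
$$

We claim that for some $\eta\in(0,1]$, every map $\phi_i(p)=\hat c_ie^{Mp_i}$ on $[-1,1]^m$ has an $E$-fine envelope in which each positive number $z^Tg$ is at least $2\eta$. Otherwise, choose a counterexample for each $\eta=1/\nu$. By Proposition 3.5, a single finite set $G$ serves for infinitely many of these counterexamples. The positive numbers $z^Tg$ with $z\in\mathcal D$ and $g\in G$ are bounded away from zero, which is a contradiction.

Let $V$ be defined by such an envelope, and put $p=u/M$, so that $c=\phi(p)$. An active slope satisfies $\|g-p\|<E(g)\le1/4$, and so $\|g\|\le2$. If $z^Tg>0$, then $|z^T(g-p)|\le2sE(g)\le z^Tg/2$. Thus $z^Tp\ge\eta$, which proves (a).

By (a) and the symmetry of $\mathcal D$, every active slope lies in $S^\perp$ when $\|u\|<\eta M/(2s)$. In particular, a slope $\hat g$ active at $\hat c$ lies in $S^\perp$. Its score is constant on $\mathcal P$, so $V\ge V(\hat c)$ there. If any $g\in S^\perp$ is active at $c\in\mathcal P$, then $V(c)=g^T\hat c+b_g\le V(\hat c)$. This proves (c) and the first inclusion in (b).

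If $c\in\Pi$, then $\hat g$ is active at $c$. Hence $z^Tp=z^T(p-\hat g)\le1/(2\chi)$ for all $z\in\mathcal D$, and Lemma 2.4 gives $\|u\|\le M/2$. Finally, $\Pi$ is the intersection of an affine space, a compact box and a sublevel set of $V$, so it is compact and convex. ∎

## 4 Global stability near complex balance

We fix the constants

$$
K:=\frac{4s}{\eta},\qquad\varepsilon_*:=\frac1{16sK^2},
$$

which depend only on the network. We study curves satisfying

$$
\dot c=\sum_ew_e\exp\big(y_e^Tu+\xi_e\big)(y_e'-y_e),\qquad u=\ln c-\ln\hat c, \tag{4.1}
$$

where $w$ is a circulation and $\xi=\xi(t)$ is a perturbation. No relation between $w$ and $\hat c$ is required. The next lemma shows that a perturbation small relative to $M$ cannot prevent descent.

**Lemma 4.1.** *Let $\hat c,M,V,\Pi$ be as in Theorem 3.6. Let $c(t)$, $t\ge t_0$, be a locally absolutely continuous curve in $\mathcal P$. Suppose that (4.1) holds with $\|\xi\|\le\eta M/4$ at almost every time at which $\|u\|\le M$.*

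*(a) If $c(t_0)\in\Pi$, then the curve remains in $\Pi$.*

*(b) If $\|u(t)\|\le M$ for all $t\ge t_0$, then $c(t)\in\Pi$ for all $t\ge t_0+T(M)$, where*
$$T(M):=\frac{4\|\hat c\|_1e^{(s+1)M}}{\eta^2\min_ew_e}.$$

*Proof.* Let $\|u\|\le M$ and let $g$ be active. For a linkage class $\Lambda$ and $\ell\in\mathbb R$, put $U:=\{y\in\Lambda:g^Ty>\ell\}$. For an edge in $\Lambda$,
$$g^T(y_e'-y_e)=\int_{\mathbb R}\big(\mathbf 1_U(y_e')-\mathbf 1_U(y_e)\big)\,d\ell .$$
Therefore $g^T\dot c$ is the sum over $\Lambda$ of the integral over $\ell$ of the flux entering $U$ minus the flux leaving $U$. The flux on an edge is $w_e\exp(y_e^Tu+\xi_e)$.

Only nonempty proper subsets $U$ of $\Lambda$ contribute. Since $w$ is a circulation and $\Lambda$ is connected, the edges entering $U$ and those leaving $U$ have the same total weight $\omega\ge\min_ew_e$. Put $h:=\max_{y\in\Lambda\setminus U}y^Tu\ge-sM$. By Theorem 3.6(a), $y^Tu\ge h+\eta M$ for all $y\in U$. The net entering flux is thus at most

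$$
\omega\big(e^{h+\eta M/4}-e^{h+3\eta M/4}\big)\le-\tfrac12\eta Me^{-sM}\min_ew_e .
$$

Consequently $g^T\dot c\le0$. If $g\notin S^\perp$, some edge has $|g^T(y_e'-y_e)|\ge\eta$, so the contributing values of $\ell$ have measure at least $\eta$. In that case

$$
g^T\dot c\le-\tfrac12\eta^2Me^{-sM}\min_ew_e . \tag{4.2}
$$

At almost every time, $\frac d{dt}V(c(t))=g^T\dot c$ for every active $g$. Hence $V$ does not increase while $\|u\|\le M$. A curve starting in $\Pi$ stays in $\Pi$ up to the first time at which $\|u\|=M$. Since $\|u\|\le M/2$ on $\Pi$, there is no such time. This proves (a).

For (b), Theorem 3.6(c) shows that (4.2) holds until $\Pi$ is reached. Initially,
$$V(c)-V(\hat c)\le2\|c-\hat c\|_1\le2\|\hat c\|_1Me^M .$$
So $\Pi$ is reached within time $T(M)$, and (a) applies afterwards. ∎

Since Lemma 4.1 holds at every scale with the same $\eta$, it yields a linear gain.

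**Theorem 4.2 (Uniform input-to-state stability).** *Consider a weakly reversible network and a class $\mathcal P$. Let $\kappa^*$ be complex balanced at $c^*\in\mathcal P$, and let $\xi(t):=\ln\kappa(t)-\ln\kappa^*$ be measurable and bounded. Then every solution of (2.1) with rates $\kappa(t)$ and $c(0)\in\mathcal P$ exists for all $t\ge0$. Moreover, $u(t):=\ln c(t)-\ln c^*$ satisfies*

$$
\sup_{t\ge0}\|u(t)\|\le K\max\Big\{\|u(0)\|,\ \sup_{t\ge0}\|\xi(t)\|\Big\},\qquad
\limsup_{t\to\infty}\|u(t)\|\le K\limsup_{t\to\infty}\|\xi(t)\| .
$$

*Proof.* Equation (2.1) is (4.1) with $\hat c=c^*$ and $w_e=\kappa_e^*(c^*)^{y_e}$. Take any $M>\eta^{-1}\max\{2s\|u(0)\|,\,4\sup\|\xi\|\}$. Then $c(0)\in\Pi$, so the solution stays in this compact set by Lemma 4.1(a). This gives global existence and $\|u(t)\|\le M/2$, and hence the first estimate.

Let $M^*:=\limsup\|u\|$, and suppose that $M^*>(4/\eta)\limsup\|\xi\|$. With $M=\frac32M^*$, the hypotheses of Lemma 4.1(b) hold from some time on. It follows that $M^*\le M/2=\frac34M^*$, which is impossible. ∎

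For constant rates, this theorem confines the long-term dynamics to a neighborhood of $c^*$. To obtain convergence, we move the center to a true steady state. The perturbation then becomes proportional to the distance from that state.

**Theorem 4.3 (Global stability with a uniform threshold).** *Consider a weakly reversible network with constant rates $\kappa$. Suppose that $\|\ln\kappa-\ln\kappa^*\|\le\varepsilon_*$ for some complex-balanced $\kappa^*$. Then every class $\mathcal P$ contains exactly one steady state $\bar c$ of (2.1), and:*

*(a) every solution starting in $\mathcal P$ converges exponentially to $\bar c$;*

*(b) all eigenvalues of the Jacobian of (2.1) at $\bar c$, restricted to $S$, have negative real part.*

*Proof.* Put $\varepsilon:=\|\ln\kappa-\ln\kappa^*\|$. Let $c^*\in\mathcal P$ be given by Fact 2.2, and put $w_e:=\kappa_e^*(c^*)^{y_e}$. For large $M$, the set $\Pi$ centered at $c^*$ is compact, convex and forward invariant. By Brouwer's theorem it contains a steady state $\bar c$. Theorem 4.2, applied to this constant solution, gives

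$$
\|\ln\bar c-\ln c^*\|\le K\varepsilon. \tag{4.3}
$$

Write $\kappa_e\bar c^{\,y_e}=w_e\theta_e$. Then $|\ln\theta_e|\le(1+sK)\varepsilon\le2sK\varepsilon\le1$, and so $|\theta_e-1|\le4sK\varepsilon$. Because $\bar c$ is a steady state and $w$ is a circulation,
$$\sum_ew_e(\theta_e-1)(y_e'-y_e)=0 .$$
Subtract this identity from (2.1), and now put $u:=\ln c-\ln\bar c$. We obtain

$$
\dot c=\sum_ew_e\,e^{y_e^Tu}\Big[1+(\theta_e-1)\big(1-e^{-y_e^Tu}\big)\Big](y_e'-y_e).
$$

If $\|u\|\le1/s$, the bracket differs from $1$ by at most $8s^2K\varepsilon\|u\|\le1/2$. It therefore equals $e^{\xi_e}$ with

$$
|\xi_e|\le16s^2K\varepsilon\|u\|\le\frac sK\|u\|=\frac\eta4\|u\| .
$$

Thus Lemma 4.1 applies, with center $\bar c$, at every scale $M\le1/s$.

By Theorem 4.2 and (4.3), every solution in $\mathcal P$ has $\limsup\|u\|\le2K\varepsilon<1/s$. Apply Lemma 4.1(b) successively with $M=1/s,\ 1/(2s),\ 1/(4s),\dots$. The bound on $\|u\|$ is halved in each time interval of length $T(1)$. This proves (a) and uniqueness.

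If $0<K\|u(0)\|\le1/s$, then $c(0)$ lies in the set $\Pi$ for $M=K\|u(0)\|$. Lemma 4.1(a) and the same halving argument give
$$\|u(t)\|\le K\|u(0)\|\,2^{-t/T(1)} .$$
So $\bar c$ is exponentially stable in $\mathcal P$. For a $C^1$ vector field, this is equivalent to (b) [18, Corollary 4.3]. ∎

We return to system (1.1).

**Corollary 4.4 (Minimal force for complex behavior).** *For given $P$ and $Q$, let the rate constants satisfy $\mathcal A\le\varepsilon_*$, and let $c_0>0$ be arbitrary. Then $F$ has exactly one zero $\bar x$, the Jacobian $F'(\bar x)$ is nonsingular, and the trajectory from $c_0$ converges to $e^{\bar x}$. In particular, the network has no nonconstant positive periodic orbit.*

*Proof.* Apply Theorem 4.3 with the vector $\kappa^*$ of Remark 2.3(b). If $F'(\bar x)d=0$, then $\operatorname{diag}(\bar c)d$ belongs to $S$ and is annihilated by the Jacobian of (2.1). It vanishes by Theorem 4.3(b). ∎

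**Remark 4.5.** The threshold must depend on the network. Consider the Schlögl-type system [19] with reactions $0\rightleftarrows X$ and $pX\rightleftarrows(p+1)X$, where $p\ge2$, and
$$\dot c=1-\rho c+\rho c^p-c^{p+1},\qquad\rho>1 .$$
Here $\mathcal A=\ln\rho$. The right-hand side is positive at $0$, vanishes at $1$, and is negative for large $c$. Its derivative at $1$ is positive when $\rho>\frac{p+1}{p-1}$, and then there are at least three positive steady states. Hence $\varepsilon_*\le\ln\frac{p+1}{p-1}$.

## 5 Globally convergent inexact Levenberg–Marquardt method

We now compute the zero of Corollary 4.4. Let $v_j^\pm(x)$ be the two terms of $v_j$ in (1.1), and define

$$
A(x):=\ln(\kappa^+/\kappa^-)-N^Tx,\qquad W(x):=\operatorname{diag}\Big(\int_0^1(v_j^+)^{\theta}(v_j^-)^{1-\theta}\,d\theta\Big).
$$

The entries of $A$ are the reaction affinities. The entries of $W$ are the logarithmic means used in gradient formulations of reaction kinetics [20], and $v=WA$.

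At $x_k=\ln c_k$, put $W_k:=W(x_k)$ and $C_k:=\operatorname{diag}(c_k)$. We use the weighted LM subproblem

$$
\min_d\ \big\|W_k^{1/2}\big(A(x_k)-N^Td\big)\big\|_2^2+\mu\big\|C_k^{1/2}d\big\|_2^2 .
$$

In the spirit of the relative residual test of [1], a direction $d$ is *admissible* if

$$
(NW_kN^T+\mu C_k)d=Nv(x_k)+NW_kr\quad\text{for some $r$ with }\|r\|\le\tau\|d\|. \tag{5.1}
$$

The exact minimizer is admissible, with $r=0$. The resulting scheme is related to pseudo-transient continuation [21].

> **Algorithm 1: WILM (Weighted Inexact Levenberg–Marquardt algorithm)**
>
> **Input:** $c_0>0$, $\tau\ge0$, $\bar\mu>0$, and radii $\Delta_k\in(0,\frac12]$ with $\Delta_k\to0$ and $\sum_k\Delta_k=\infty$.
>
> For $k=0,1,2,\dots$:
> 1. Choose $\mu\in(0,\bar\mu]$ and find an admissible direction $d$.
> 2. While $\|d\|>\Delta_k$, double $\mu$ and find a new admissible direction $d$.
> 3. Set $\mu_k=\mu$, $d_k=d$ and $c_{k+1}=c_k+C_kd_k$.

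By (5.1), $C_kd_k\in S$. Since $\|d_k\|\le1/2$, the iterates stay in the class $\mathcal P$ of $c_0$, and $\|x_{k+1}-x_k\|\le1$. Moreover, $A(x_{k+1})=A(x_k)-N^T\ln(1+d_k)$, and $|\ln(1+a)-a|\le a^2$ for $|a|\le1/2$. Therefore

$$
c_{k+1}-c_k=\mu_k^{-1}NW_k\big(A(x_{k+1})+e_k\big),\qquad\|e_k\|\le\tau\Delta_k+2s\Delta_k^2\to0. \tag{5.2}
$$

The next lemma is the discrete counterpart of Theorem 4.2.

**Lemma 5.1.** *Each inner loop of WILM terminates. Let $\hat c\in\mathcal P$ and $u_k:=x_k-\ln\hat c$, and suppose that*

$$
c_{k+1}-c_k=\mu_k^{-1}NW_k\big(\xi_k-N^Tu_{k+1}\big) \tag{5.3}
$$

*for a bounded sequence $\{\xi_k\}$. Then $\{u_k\}$ is bounded, and $\limsup\|u_k\|\le(K/s)\limsup\|\xi_k\|$.*

*Proof.* Multiplying (5.1) by $d^T$ gives $\mu\|d\|^2\le\Gamma(\|d\|+\tau\|d\|^2)$, where one constant $\Gamma$ serves for all $c_k$ in a given compact subset of $\mathcal P$. Hence every rejected value of $\mu$ is at most $\Gamma(\Delta_k^{-1}+\tau)$. The inner loop terminates, and $\mu_k=O(1/\Delta_k)$ if the iterates stay in a compact subset of $\mathcal P$.

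Take $V$ and $\Pi$ from Theorem 3.6. Suppose that $\|u_{k+1}\|\le M$ and $\|\xi_k\|\le\eta M/4$, and let $g$ be active at $c_{k+1}$. By convexity,

$$
V(c_{k+1})-V(c_k)\le g^T(c_{k+1}-c_k)=\mu_k^{-1}\sum_j(W_k)_{jj}\,(N_j^Tg)\big(\xi_{k,j}-N_j^Tu_{k+1}\big).
$$

By Theorem 3.6(a), each term of the sum with $N_j^Tg\ne0$ is at most $-\frac34\eta^2M(W_k)_{jj}$. Thus $V(c_{k+1})\le V(c_k)$. If $c_{k+1}\notin\Pi$, Theorem 3.6(c) shows that the decrease is at least

$$
\tfrac34\eta^2M\,\mu_k^{-1}\min_j(W_k)_{jj}. \tag{5.4}
$$

First choose $M\ge2$ so large that $c_0\in\Pi$ and $\sup_k\|\xi_k\|\le\eta M/4$. If $c_k\in\Pi$, then $\|u_{k+1}\|\le M/2+1\le M$, and hence $c_{k+1}\in\Pi$. So $\{u_k\}$ is bounded. It follows that the diagonal entries of $W_k$ are bounded away from zero and that $\sum_k\mu_k^{-1}=\infty$.

Now suppose that $M^*:=\limsup\|u_k\|>(4/\eta)\limsup\|\xi_k\|$, and take $M=\frac32M^*$. The descent estimate holds for all large $k$. The numbers (5.4) have infinite sum, while $V$ is bounded below on $\mathcal P$. Hence the iterates enter $\Pi$ and remain there. This gives $M^*\le\frac34M^*$, a contradiction. Since $4/\eta=K/s$, the proof is complete. ∎

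**Theorem 5.2 (Global convergence of WILM).** *Consider system (1.1) with $\mathcal A\le\varepsilon_*$. For every $c_0>0$, the sequence $\{x_k\}$ generated by WILM converges to the unique zero $\bar x$ of $F$.*

*Proof.* Let $c^*\in\mathcal P$ be the detailed-balanced state given by Remark 2.3(b) and Fact 2.2. Put $x^*:=\ln c^*$, so that $\|A(x^*)\|=\mathcal A$. By (5.2), equation (5.3) holds with center $c^*$ and $\xi_k=A(x^*)+e_k$. Lemma 5.1 and (4.3) show that $\{x_k\}$ is bounded and that

$$
M^*:=\limsup\|x_k-\bar x\|\le2K\mathcal A\le1/s,\qquad\|A(\bar x)\|\le(1+2sK)\mathcal A\le3sK\mathcal A .
$$

Next use the center $e^{\bar x}$. Since $NW(\bar x)A(\bar x)=0$, equation (5.3) also holds with the bounded sequence

$$
\xi_k=\big(I-W_k^{-1}W(\bar x)\big)A(\bar x)+e_k .
$$

By the definition of $W$, the diagonal entries of $W_k^{-1}W(\bar x)$ lie between $e^{-s\|x_k-\bar x\|}$ and $e^{s\|x_k-\bar x\|}$. Hence $\limsup\|\xi_k\|\le2sM^*\cdot3sK\mathcal A$. A second application of Lemma 5.1 gives

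$$
M^*\le6sK^2\mathcal A\,M^*\le\tfrac38M^*,
$$

and so $M^*=0$. ∎

**Remark 5.3.** By Corollary 4.4, $F$ is metrically subregular of order $1$ at $(\bar x,0)$. Thus, when $\mathcal A\le\varepsilon_*$, WILM reaches in finitely many steps the neighborhood in which the local method ILLM of [1] converges superlinearly.

## 6 Conclusions

We constructed polyhedral Lyapunov functions for weakly reversible networks whose tolerance to perturbations is uniform over all concentrations and scales. They give a global input-to-state estimate with a linear gain, and a neighborhood of complex balance, depending only on the network, in which every positive class has a globally attracting steady state. For reversible networks in this neighborhood, the same functions prove global convergence of an inexact LM method to a zero.

The constants $K$ and $\varepsilon_*$ are not explicit, and we do not claim that physiological driving forces lie below the threshold. We also give no bound on the number of WILM iterations. Estimating the optimal threshold in terms of the stoichiometry remains open.
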